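# The Limits of Cooperative Exploration in Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider offline training in average-reward zero-sum stochastic games. A learner controls both players and makes a mistake whenever Player 1's current stationary policy is not $\varepsilon$-maximin. The UCSG algorithm of Wei, Hong and Lu makes $\tilde O(\varepsilon^{-2})$ or $\tilde O(\varepsilon^{-3})$ mistakes without being told $\varepsilon$. They asked whether its assumptions can be weakened to joint reachability of all states. We show that they cannot, and measure the loss. Over an infinite run in games with $S$ states, the best possible degree of a $\mathrm{poly}(1/\varepsilon)$ bound lies between $2^{S-1}$ and $2^{S-1}+2$. The lower bound holds with known deterministic transitions, where degree 2 suffices if $\varepsilon$ is given. Allowing logarithmic factors in the horizon does not restore a polynomial bound: for every fixed degree, the leading constant must be exponential in $S$.

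## 1 Introduction

An agent for a competitive task is often trained against a partner that the trainer also controls. A zero-sum stochastic game (SG, [17]) models such a task. The partner is useful in two ways: it can expose weaknesses of the agent's policy, and it can help the agent reach states that a real opponent would keep it from.

Wei, Hong and Lu [19] studied this *offline* setting under the average reward. Their sample complexity $L_\varepsilon$ counts the steps at which Player 1 executes a stationary policy that is not $\varepsilon$-maximin. Their algorithm UCSG has $L_\varepsilon=\tilde O(\varepsilon^{-2})$ if every policy pair reaches every state quickly. It has $L_\varepsilon=\tilde O(\varepsilon^{-3})$ if each player can reach every state against the other's will. Since UCSG does not take $\varepsilon$ as input, one run serves all accuracies. Their second open problem asks whether polynomial sample complexity is possible when the players can only reach every state by cooperating.

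One obstruction is familiar from other objectives with an unbounded horizon: a transition too rare to be observed can decide the outcome [7, 20]. It disappears when nonzero transition probabilities are bounded below, by the perturbation inequality of Solan [18].

We identify a second obstruction, which remains even when the transitions are known. Cooperation may require Player 1 to take an action that an adversary could punish. A nearly maximin policy takes such an action very rarely, so a learner that has become good can hardly explore any further. We determine the cost in two settings.

- **Infinite horizon.** The optimal degree of $L_\varepsilon$ in $1/\varepsilon$ is between $2^{S-1}$ and $2^{S-1}+2$. The gap of the executed policy can decay like $t^{-\Theta(2^{-S})}$ and no faster.
- **Finite horizon $T$.** A bound $C\varepsilon^{-\alpha}\,\mathrm{polylog}(T)$ for all $\varepsilon$ forces $C$ to be exponential in $S$, even in irreducible games. The optimal cumulative gap grows like $T^{2/3}$ until $T$ is exponentially large.

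The known results in neighboring models are very different. In episodic Markov decision processes (MDPs), Dann, Lattimore and Brunskill [9] obtain $\tilde O(\varepsilon^{-2})$ mistakes for all $\varepsilon$ over an infinite run, a guarantee they call Uniform-PAC. In episodic games, self-play has cumulative gap $\tilde O(\sqrt T)$ [4]. In irreducible discounted games, the executed policies can converge with an exponent independent of $S$ [6]. The closest lower bound we know is that of Fiegel et al. [10]. They show that for uncoupled players in a matrix game, the executed strategies converge polynomially more slowly than an output can. Our learner is fully centralized, and the degree of our separation grows exponentially with $S$.

Learning games with an unbounded horizon to a *prescribed* accuracy is studied in [1, 2, 13]. Later improvements of [19], such as [14], concern its online setting.

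Several of our tools are borrowed. Hansen, Koucký and Miltersen [12] showed that good stationary policies may need doubly exponentially small probabilities. Chatterjee and Ibsen-Jensen [8] proved upper and lower bounds of this kind for mean-payoff games of value 1, and the transitions of our tower game are a variant of their example. Those results concern known games. We turn the phenomenon into a limit on learning, and match it with a new exploration scheme. Our upper bound for a given accuracy combines R-max [5] with Solan's inequality, which was applied to learning in [15].

## 2 Preliminaries

**Games and Policies.** A finite SG is $M=(\mathcal S,\mathcal A,r,p)$, with $\mathcal A=\mathcal A^1\times\mathcal A^2$, $S=|\mathcal S|$ and $A=|\mathcal A|$. Playing $a=(a^1,a^2)$ at $s$ gives Player 1 a reward in $[0,1]$ with mean $r(s,a)$, and a next state with law $p(\cdot|s,a)$. The outcomes of successive plays of $(s,a)$ are i.i.d. For stationary policies, $\rho(M,\pi^1,\pi^2,s)$ is the average reward from $s$, and $T^{\pi^1,\pi^2}_{s\to s'}$ is the mean time to reach $s'$ from $s$. The game value $\rho^*(M,s)$ exists and is the limit of the normalized discounted values [16].

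**The Gap.** For stationary $\pi^1$, define
$$g(M,\pi^1)=\min_s\min_{\pi^2}\rho(M,\pi^1,\pi^2,s),\qquad \rho^*(M)=\min_s\rho^*(M,s),\qquad \Delta(\pi^1)=\rho^*(M)-g(M,\pi^1).$$
Player 2 faces a finite MDP, so a deterministic stationary $\pi^2$ is optimal among all policies. In particular $\Delta\ge0$. In all our hard games the value is the same at every state, and the minimum defining $g$ is attained at the initial state. The lower bounds therefore do not rely on the minima over $s$.

**Certificates.** Given $h:\mathcal S\to\mathbb R$, the *drift* of $\pi^1$ at $(s,a^2)$ is
$$r(s,\pi^1,a^2)+\sum_{s'}p(s'|s,\pi^1,a^2)\,\big(h(s')-h(s)\big).$$
The pair $(\pi^1,h)$ *certifies* $\rho$ if every drift is at least $\rho$. We write $\mathrm{sp}(h)=\max h-\min h$.

**Lemma 2.1.** If $(\pi^1,h)$ certifies $\rho$, then $g(M,\pi^1)\ge\rho$. Every $\rho<\rho^*(M)$ has a certificate. Hence $\sup_{\pi^1}g(M,\pi^1)=\rho^*(M)$.

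**Perturbations.** Two kernels are *$\eta$-close* if $e^{-\eta}p\le\tilde p\le e^\eta p$ entrywise. Two games are $\eta$-close if their kernels are, and their mean rewards differ by at most $\eta$.

**Lemma 2.2** (after [11, 18])**.**

(i) Let two Markov chains be $\eta$-close on the rows of a set $X$ of at most $S$ states, which they leave almost surely. Their exit probabilities and mean exit times from $X$ agree within a factor $e^{2S\eta}$.

(ii) If $M$ and $\tilde M$ are $\eta$-close and $2S\eta\le1$, then $|g(M,\pi^1)-g(\tilde M,\pi^1)|\le5S\eta$ for all $\pi^1$, and $|\rho^*(M)-\rho^*(\tilde M)|\le5S\eta$.

All lemmas are proved in the appendices.

## 3 Problem Settings and Results Overview

At step $t$ the learner chooses a stationary policy $\pi^1_t$. The action $a^1_t$ is then drawn from $\pi^1_t(\cdot|s_t)$. The learner chooses $a^2_t$ freely and may correlate it with $a^1_t$. Put $\Delta_t=\Delta(\pi^1_t)$ and
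$$L_\varepsilon=\sum_{t=1}^T\mathbb 1\{\Delta_t>\varepsilon\},\qquad \mathrm{Reg}_T=\sum_{t=1}^T\Delta_t .$$

The first two assumptions below are those of [19]. The third is the weakening proposed in their Section 8.

**Assumption 1.** $\max_{s\ne s'}\max_{\pi^1}\max_{\pi^2}T^{\pi^1,\pi^2}_{s\to s'}\le D$.

**Assumption 2.** $\max_{s\ne s'}\max_{\pi^2}\min_{\pi^1}T^{\pi^1,\pi^2}_{s\to s'}\le D$.

**Assumption 3.** $\max_{s\ne s'}\min_{\pi^1}\min_{\pi^2}T^{\pi^1,\pi^2}_{s\to s'}\le D$.

**Assumption 4.** Every nonzero transition probability is at least $q$.

Assumption 3 describes a stochastic shortest path problem over joint actions. Its minimum is the same over deterministic stationary policies as over history-dependent ones. Assumption 4 excludes rare transitions.

### 3.1 Two Horizons and Results Overview

First let $T=\infty$, and write $K=2^{S-1}$.

**Theorem 3.1.** For every $S\ge2$ there are games $M_\theta$, $\theta\in[0,1]^2$, with $S$ states and three actions per player, that have the following properties. They share one deterministic kernel, have value $1/2$ at every state, and satisfy Assumption 3 with $D=S-1$. For every learner and Lebesgue-almost every $\theta$,
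$$\sum_{t=1}^\infty\Delta_t^{K}=\infty\quad\text{almost surely.}$$
In particular, almost surely there is no $\alpha<K$ for which $L_\varepsilon=O(\varepsilon^{-\alpha})$ as $\varepsilon\to0$.

This excludes even bounds whose constant depends on the game and on the run. The degree is correct up to an additive 2.

**Theorem 3.2.** There is a learner, given only $\mathcal S$ and $\mathcal A$, with the following guarantee in every game that satisfies Assumption 3 for some $D$. Almost surely there is $C<\infty$ such that, for all $\varepsilon\in(0,1]$,
$$\Delta_t\le\varepsilon\quad\text{whenever}\quad t>C\,\varepsilon^{-(K+2)}\log^3(2/\varepsilon).$$
The same expression therefore bounds $L_\varepsilon$.

Thus $\Delta_t=O(t^{-\gamma})$ is achievable for $\gamma<1/(K+2)$ and impossible in general for $\gamma>1/K$.

The bounds of [19] contain factors of $\log T$, which Theorem 3.1 does not address. For finite $T$ we prove a trade-off: to become accurate, a learner must execute very bad policies many times. Let $c=2^{-37}$ and
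$$N_\varepsilon=\frac{c\,S^3A}{q\,\varepsilon^2}.$$

**Theorem 3.3.** Let $S\ge24$ be a multiple of 8 and $A\ge15$ a multiple of 5. Let $\ell=1+\lceil\log_4S\rceil$ and $0<q\le1/(2\ell)$. Let $\mathcal G$ be the class of games of this size with known deterministic rewards that satisfy Assumption 4, Assumption 3 with $D=2\ell$, and Assumption 1 with $D=Sq^{-S}$. If $\varepsilon\le2^{-9}$ and $T\le q^{-S/8}N_\varepsilon$, then for every learner some game in $\mathcal G$ has
$$\mathbb E L_{1/4}>N_\varepsilon\qquad\text{or}\qquad \mathbb E L_\varepsilon\ge T/8 .$$

The next theorem shows that the threshold $N_\varepsilon$ is tight on $\mathcal G$ up to logarithms.

**Theorem 3.4.** Under Assumptions 3 and 4, a learner given $\varepsilon\in(0,1]$, $q$ and $T$ achieves
$$\mathbb EL_\varepsilon=O\!\left(\frac{DS^3A\log(2SAT)}{q\,\varepsilon^2}\right).$$

**Corollary 3.5.**

(a) Assumption 3 alone gives no sublinear bound. For every $T$ and every learner, some game with $S=24$, $A=15$ and $D=8$ has $\mathbb EL_{1/512}\ge T/8$.

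(b) Let $\alpha\ge2$, $C\ge1$ and $T=\lfloor q^{-S/8}\rfloor$. If a learner has $\mathbb EL_\varepsilon\le C\varepsilon^{-\alpha}$ for all $\varepsilon\in(0,1]$ throughout $\mathcal G$, then $C\ge c_\alpha\,q^{-S/(4\alpha+8)}$. Here $c_\alpha>0$ depends only on $\alpha$.

(c) For $S^3A/q\le T\le c\,q^{-3S/8}$, the minimax value of $\mathbb E\,\mathrm{Reg}_T$ over $\mathcal G$ is $\tilde\Theta\big(S(A/q)^{1/3}T^{2/3}\big)$.

In (b) we have $\log T\le S\log(1/q)$, so logarithmic factors cannot absorb the exponential. High-probability bounds are also covered, by taking failure probability $1/T$. On $\mathcal G$, Theorem 7.1 of [19] gives UCSG the bound $\tilde O(q^{-O(S)}A/\varepsilon^2)$. As a function of $S$ and $q$, only the constant in that exponent can be improved, although the players can jointly reach any state in $O(\log S)$ steps.

## 4 The Hold-and-Deviate Algorithm

Suppose $(\pi,h)$ is a nearly optimal certificate. One deviation from $\pi$ costs at most $1+\mathrm{sp}(h)$. Player 1 can therefore afford deviations at frequency $\beta=\varepsilon/(1+\mathrm{sp}(h))$. If he deviates with probability $\beta$ everywhere, following a path of length $S$ may take time $\beta^{-S}$.

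We instead let him deviate at one state at a time, while Player 2 tries to bring the play back to that state. The deviation probability is tuned to Player 2's ability to do so. If Player 2 can return often, a small probability suffices for exploration. If Player 2 cannot, then neither can an adversary, and a large probability is safe.

A *round* starts at a state $s$, its anchor. It has parameters $y\in[0,1]$ and a deterministic stationary policy $\nu$ of Player 2. It repeats the following step.

- If the current state is $s$, then with probability $y$ the players *deviate*: they play a uniformly random joint action, and the round ends.
- If they do not deviate, they play according to $(\pi,\nu)$. The round then ends with probability $\beta$.

During the round Player 1 executes the stationary policy $\pi^{s,y}$, which equals $(1-y)\pi+y\,\mathrm{Unif}$ at $s$ and $\pi$ elsewhere.

**Algorithm 1 (Hold-and-Deviate).** Put $\varepsilon_k=2^{-k}$ and $n_k=k4^k$. Play uniformly until each pair $(s,a)$ has $n_1$ samples. Then, for phases $k=1,2,\dots$:

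1. **Estimate.** Let $\hat M_k$ be the empirical game built from the first $n_k$ samples of each pair.
2. **Plan.** Among the certificates of $\rho^*(\hat M_k)-\varepsilon_k$ in $\hat M_k$, take $(\pi,h)$ with the smallest span. Set $\beta=\varepsilon_k/(1+\mathrm{sp}(h))$.
3. **Tune.** For each $s$, let $\phi_s(y)$ be the largest probability over $\nu$, in $\hat M_k$, that a round anchored at $s$ ends in a deviation. Choose $y_s$ with $\phi_s(y_s)=1/2$, and a maximizer $\nu_s$.
4. **Execute.** Run rounds until each pair has $n_{k+1}$ samples. Each round is anchored at the current state $s$ and uses $(y_s,\nu_s)$.

The minimum in Step 2 exists by compactness. Step 3 is possible because $\phi_s$ is continuous, $\phi_s(0)=0$ and $\phi_s(1)=1$. Ties are broken by a fixed measurable rule. We make no claim about running time.

Three lemmas control the span, the quality of the executed policies, and the length of a phase.

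**Lemma 4.1.** Under Assumption 4, for every $\varepsilon\in(0,1]$ there is a certificate of $\rho^*(M)-\varepsilon$ with $1+\mathrm{sp}(h)\le\big(2SA/(q\varepsilon)\big)^{K-1}$.

**Lemma 4.2.** In phase $k$, $g(\hat M_k,\pi^{s,y_s})\ge\rho^*(\hat M_k)-2\varepsilon_k$ for every $s$.

**Lemma 4.3.** Under Assumption 3, the initial uniform play and every phase end almost surely. If $\hat M_k$ is $\varepsilon_k/(5S)$-close to $M$, the expected length of phase $k$ given the past is at most $C_M\,k\,2^{(K+2)k}$. The constant $C_M$ depends only on $M$.

*Proof of Theorem 3.2.* Transitions of probability zero are never observed. By Hoeffding's inequality, $\hat M_k$ fails to be $\varepsilon_k/(5S)$-close to $M$ with probability at most $4S^2A\,e^{-c_Mk}$, for some $c_M>0$. By Lemma 4.3 and Markov's inequality, the probability that it is close but phase $k$ lasts more than $C_Mk^32^{(K+2)k}$ steps is at most $k^{-2}$. Both bounds are summable. Almost surely, then, neither event occurs from some phase $k_0$ on.

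For $k\ge k_0$, Lemmas 4.2 and 2.2(ii) give $\Delta_t\le4\varepsilon_k$ throughout phase $k$. Every step with $\Delta_t>\varepsilon$ thus precedes phase $\max\{k_0,\lceil\log_2(4/\varepsilon)\rceil\}$. Summing the earlier phase lengths proves the theorem. ∎

## 5 Analysis of the Tower Game

The tower $M_\theta$ has states $0,\dots,n$, where $n=S-1$, and starts at $0$. Its parameter is $\theta=(\theta_0,\theta_n)$. Player 1 plays a *guess* $a\in\{0,1\}$ or the action **go**. Player 2 plays a *sign* $\sigma\in\{+1,-1\}$ or the action **open**. Let $i^-=\max\{i-1,0\}$. The rules at state $i$ are:

| | sign $\sigma$ | open |
|---|---|---|
| guess $a$ | stay at $i$, reward $1/2$ | move to $i^-$, reward $0$ |
| go | move to $i^-$, reward $0$ | move to $i+1$, reward $0$ |

There are two exceptions. At state $n$, **open** acts as the sign $+1$. At the end states $i\in\{0,n\}$, the reward in the upper left cell is
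$$\tfrac12+\tfrac\sigma2\,(a-\xi),\qquad \xi\sim\mathrm{Bernoulli}(\theta_i),$$
with a fresh coin $\xi$ each time.

The players can move up with (go, open) and down with (go, $+1$), so Assumption 3 holds with $D=S-1$.

For a stationary $\pi^1$, let $y_i=\pi^1(\text{go}|i)$. Let $x_i$ be the probability of guess $1$ at $i$, conditional on guessing, with $x_i=0$ if $y_i=1$.

**Lemma 5.1.** The value of $M_\theta$ is $1/2$ at every state. For every $\pi^1$, state $0$ is a worst initial state.

**Lemma 5.2.** For every stationary $\pi^1$, with $\Delta=\Delta(\pi^1)$,
$$|x_0-\theta_0|\le6\Delta,\qquad |x_n-\theta_n|\le6\Delta,\qquad y_n\le(6\Delta)^{K}.$$

The last inequality comes from repeated squaring. Playing **go** at state $i$ risks a fall, so it must be rare compared with the cost of climbing back. This makes climbing past $i$ slow, and a fall from $i+1$ even more expensive. A good policy therefore needs estimates of both coins, but can almost never travel from the top coin to the bottom one.

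*Proof of Theorem 3.1.* Let $\mathcal E$ be the event $\sum_t\Delta_t^K<\infty$. Write $x_{t,i}$ and $y_{t,i}$ for the quantities associated with $\pi_t^1$.

The play leaves $n$ only when Player 1 plays **go** there. On $\mathcal E$, Lemma 5.2 gives $\sum_ty_{t,n}<\infty$. By Lévy's conditional Borel–Cantelli lemma, almost surely on $\mathcal E$ the play leaves $n$ finitely often. One of the two end states is then visited finitely often. Also $\Delta_t\to0$ on $\mathcal E$, so $x_{t,i}\to\theta_i$ at both ends. Up to a null set, $\mathcal E\subseteq\mathcal E_0\cup\mathcal E_n$, where
$$\mathcal E_i=\{i\text{ is visited finitely often, and }x_{t,i}\to\theta_i\}.$$

Fix $i\in\{0,n\}$ and the parameter at the other end. Draw the coins of state $i$ in advance on an infinite tape. Let $\omega$ collect all other randomness; its law does not depend on $\theta_i$. The run is a function of $\omega$ and the tape.

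For a finite binary string $u$, let $X_u(\omega)$ be $\limsup_tx_{t,i}$ in the run whose tape is $u$ followed by zeros. If the true run reads only the finite string $u$, it coincides with that run. Hence
$$\mathcal E_i\subseteq\bigcup_u\{X_u=\theta_i\}.$$
The law of each $X_u$ does not depend on $\theta_i$ and has countably many atoms. So $\mathbb P_\theta(\mathcal E_i)=0$ for all but countably many $\theta_i$. By Fubini's theorem, $\mathbb P_\theta(\mathcal E)=0$ for almost every $\theta$.

Finally, $\sum_t\Delta_t^K=\int_0^1K\varepsilon^{K-1}L_\varepsilon\,d\varepsilon$. This is finite if $L_\varepsilon=O(\varepsilon^{-\alpha})$ for some $\alpha<K$. ∎

**Remark 5.3.** In [19] rewards are taken to be deterministic for simplicity. Two more states put the tower in that form. Attach to each end $i$ a state that pays $1$ and returns to $i$. Against $+1$, guess $a$ pays $a/2$ and leads to the new state with probability $1-\theta_i$. Against $-1$, it pays $(1-a)/2$ and leads there with probability $\theta_i$. Otherwise the play stays at $i$.

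Until the return to $i$, the expected total reward in excess of $1/2$ per step is still $\sigma(a-\theta_i)/2$. In Appendix C, give the new state potential $h(i)+1/2$, replace the cycle-length bound $1+u_i$ by $2+u_i$, and replace the constants $3$ and $6$ by $5$ and $10$. This gives degree $2^{S-3}$ with known deterministic rewards, and with $q=1/4$ for $\theta\in[1/4,3/4]^2$.

## 6 Analysis of the Ladder Game

In the tower, a few bad steps give access to arbitrarily many samples. We now build a game in which nearly every informative sample costs a bad step.

Write $S=8m$ and $A=5(B+1)$, so that $m\ge3$, $B\ge2$ and $q\le1/8$. The *high* states $0,\dots,4m-1$ pay $1$. The *low* states $4m,\dots,8m-1$ pay $0$. The play starts at $0$. The action sets are
$$\mathcal A^1=\{1,\dots,B\}\cup\{\text{yield}\},\qquad\mathcal A^2=\{0,1,2,3,\text{punish}\}.$$
The *informative* states are $I=\{6m,\dots,8m-1\}$. The unknown parameter is $\theta\in\{1,\dots,B\}^I$. Put $\eta=128\varepsilon/m$.

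From $s$ the play *advances* to $s+1\bmod S$ with probability $q$. If $s\in I$ and $a^1=\theta_s$, this probability is $q(1+\eta)$ instead. If the play does not advance, it moves as follows.

- If $a^1\ne$ yield, it moves to $0$ from a high state and to $4m$ from a low state.
- Under (yield, punish), it moves to $4m$.
- Under (yield, $b$) with $b\in\{0,1,2,3\}$, it moves to $4s+b$ if $s<2m$, and to $0$ otherwise.

These games lie in $\mathcal G$. Assumption 4 is immediate. Any $S$ consecutive advances visit every state, which gives Assumption 1. For Assumption 3, the players move to $0$ and then spell the target in base 4. This takes at most $\ell$ steps and succeeds with probability at least $1-\ell q\ge1/2$.

The first lemma says that a good policy must know most of $\theta$, and must almost never allow a jump.

**Lemma 6.1.** Let $w(\pi^1)=\sum_{s\in I}\big(1-\pi^1(\theta_s|s)\big)$. Then $\Delta(\pi^1)\ge\eta\,w(\pi^1)/32$. Moreover, $\Delta(\pi^1)>1/4$ if $\pi^1(\text{yield}|s)\ge q^m$ for some $s<2m$.

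Let $V$ be the number of steps $t\le T$ with $s_t\in I$. In the next two lemmas, expectations include a uniformly random $\theta$.

**Lemma 6.2.** $\mathbb EV\le2\,\mathbb EL_{1/4}+3Tq^m$.

**Lemma 6.3.** If $\mathbb EV\le8N_\varepsilon$, then $\mathbb E\,w(\pi^1_t)\ge m/2$ for every $t\le T$.

*Proof of Theorem 3.3.* Suppose $\mathbb EL_{1/4}\le N_\varepsilon$ for every $\theta$. Since $Tq^m\le N_\varepsilon$, Lemma 6.2 gives $\mathbb EV\le5N_\varepsilon$. Since $w\le2m$, Lemma 6.3 then gives $\mathbb P\big(w(\pi^1_t)>m/4\big)\ge1/8$. On that event $\Delta_t>\eta m/128=\varepsilon$, by Lemma 6.1. Thus $\mathbb EL_\varepsilon\ge T/8$ on average over $\theta$, and hence for some $\theta$. ∎

## 7 Sample Complexity for a Given Accuracy

A learner that is told $\varepsilon$ can explore without regard to its gap and then commit. Put
$$\eta=\frac{\varepsilon}{20S},\qquad n=\left\lceil\frac{12\ln(4S^2AT)}{q\eta^2}\right\rceil .$$
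Call a pair *known* once it has $n$ samples, and estimate it from those samples. Let $U$ be the set of states that have an unknown pair.

At a state in $U$, the learner plays an unknown pair. Elsewhere it follows a deterministic stationary joint policy that minimizes the estimated mean time to reach $U$. When $U$ is empty, it has an estimate $\hat M$. It then commits to a policy with $g(\hat M,\pi^1)\ge\rho^*(\hat M)-\varepsilon/2$.

*Proof of Theorem 3.4.* By Chernoff's bound, a nonzero transition probability has relative error above $\eta/2$ with probability at most $2e^{-nq\eta^2/12}$. A mean reward has error above $\eta$ with probability at most $2e^{-2n\eta^2}$. So all estimates are $\eta$-close with probability at least $1-1/T$. In that case the final policy has gap at most $\varepsilon/2+10S\eta=\varepsilon$, by Lemma 2.2(ii).

Exploration consists of $SAn$ intervals, each ending with the play of an unknown pair. The set $U$ is constant during an interval. Suppose the known pairs are $\eta$-close at its start. Applying Lemma 2.2(i) to the chosen navigation policy and to the best one, the interval has conditional mean length at most $e^{4S\eta}D+1\le2D+1$. Hence $\mathbb EL_\varepsilon\le(2D+1)SAn+1$. ∎

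*Proof of Corollary 3.5.* (a) Take $\varepsilon=2^{-9}$ and $q$ so small that $N_\varepsilon\ge T$. The first alternative of Theorem 3.3 is then impossible.

(b) Take $\varepsilon=2^{-\alpha}\sqrt{c/C}$. Then $N_\varepsilon\ge4^\alpha C\ge1$, so Theorem 3.3 applies and its first alternative is excluded. Therefore $T/8\le C\varepsilon^{-\alpha}=2^{\alpha^2}c^{-\alpha/2}C^{(\alpha+2)/2}$, which gives the claim.

(c) Take $\varepsilon=(cS^3A/(qT))^{1/3}$, so that $N_\varepsilon=\varepsilon T$. The range of $T$ gives $q^{S/8}\le\varepsilon\le2^{-9}$, so Theorem 3.3 applies. Either alternative yields $\mathbb E\,\mathrm{Reg}_T\ge\varepsilon T/8$. For the upper bound, use $\mathrm{Reg}_T\le L_\varepsilon+\varepsilon T$ and Theorem 3.4 with the same $\varepsilon$ and $D=2\ell$. ∎

## 8 Open Problems

Theorems 3.1 and 3.2 leave an additive gap of 2 in the degree. It arises because Algorithm 1 collects about $\varepsilon^{-2}$ samples of every pair, including the pairs that are hardest to reach. We conjecture that $2^{S-1}$ is exact for $S\ge2$.

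Algorithm 1 uses a coin shared by the players. The lower bounds also hold without one, but we do not know the optimal degree when the players must randomize independently.

Finally, Corollary 3.5(b) shows that factors of $\log T$ cannot remove the exponential dependence on $S$. It remains open whether they allow degree 2, with a singly exponential constant, under Assumptions 3 and 4 alone.

## Appendix A: Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* Fix a stationary $\pi^2$ and an initial state. The limiting average state distribution $\mu$ is invariant. The terms involving $h$ therefore cancel when the drifts are averaged under $\mu$ and $\pi^2$. What remains is the average reward, which is thus at least $\rho$.

Let $V_\lambda$ be the unnormalized value with discount factor $1-\lambda$, and let $\pi_\lambda$ be an optimal stationary policy of Player 1. Shapley's equation [17] gives, for all $s$ and $a^2$,
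$$V_\lambda(s)\le r(s,\pi_\lambda,a^2)+(1-\lambda)\sum_{s'}p(s'|s,\pi_\lambda,a^2)V_\lambda(s').$$
So $(\pi_\lambda,V_\lambda)$ certifies $\lambda\min_sV_\lambda(s)$. This tends to $\rho^*(M)$ as $\lambda\to0$. ∎

*Proof of Lemma 2.2.* (i) We use the formulas of [11, Chapter 6, Lemmas 3.3 and 3.4]. They express each exit probability and each mean exit time as a ratio of two polynomials in the entries of the rows of $X$. The polynomials have degree at most $|X|$, and their coefficients are nonnegative and independent of the kernel. Each polynomial therefore changes by a factor of at most $e^{S\eta}$.

(ii) Fix a stationary policy pair. Before each step, kill the chain with probability $\lambda$ by moving it to an absorbing copy of its current state. The exit distribution is the normalized discounted state distribution. Apply (i) and let $\lambda\to0$. The limiting average state distributions then agree within a factor $e^{2S\eta}$. So the average rewards differ by at most $e^{2S\eta}-1+\eta\le5S\eta$. Take the minimum over $s$ and $\pi^2$, and then the supremum over $\pi^1$. ∎

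## Appendix B: Proofs of Lemmas 4.1, 4.2 and 4.3

*Proof of Lemma 4.1.* Let $\gamma=\varepsilon/S$. Start from any certificate $(\pi,h)$ of $\rho^*(M)-\gamma$. List the states as $z_1,\dots,z_S$ in nondecreasing order of $h$. We shorten the differences between consecutive values from the bottom up, losing at most $\gamma$ each time.

At step $i\in\{1,\dots,S-1\}$, suppose the current pair certifies $\rho\le1$. Put
$$Z=\{z_1,\dots,z_i\},\qquad d_i=1+h(z_i)-h(z_1),\qquad G=\frac{Ad_i^2}{q\gamma}.$$
If $h(z_{i+1})-h(z_i)\le G$, do nothing. Otherwise subtract a constant from $h$ outside $Z$ so that this difference equals $G$. At the states of $Z$, also replace $\pi$ by $(1-\gamma/d_i)\pi+(\gamma/d_i)\mathrm{Unif}$.

We check that the new pair certifies $\rho-\gamma$. From a state of $Z$, a transition lowers $h$ by at most $d_i-1$. There are three cases for $(s,a^2)$.

- If $s\notin Z$, no difference $h(s')-h(s)$ has decreased. The drift is still at least $\rho$.
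- If $s\in Z$ and no action of Player 1 can leave $Z$ against $a^2$, the change in $h$ has no effect. The drift is at least $(1-\gamma/d_i)\rho-(\gamma/d_i)(d_i-1)\ge\rho-\gamma$.
- If $s\in Z$ and some action can leave $Z$ against $a^2$, the new policy leaves with probability at least $q\gamma/(d_iA)$. The drift is at least $Gq\gamma/(d_iA)-(d_i-1)=1\ge\rho$.

The order of the states and the earlier differences are preserved. After all steps, the pair certifies $\rho^*(M)-S\gamma$.

Let $\kappa=2A/(q\gamma)$. We have $d_1=1$ and $d_{i+1}\le d_i+G\le\kappa d_i^2$. Thus $\kappa d_{i+1}\le(\kappa d_i)^2$, and $1+\mathrm{sp}(h)=d_S\le\kappa^{K-1}$. ∎

*Proof of Lemma 4.2.* We work in $\hat M_k$. Fix $s$ and a deterministic stationary $\pi^2$. Run $(\pi^{s,y_s},\pi^2)$, and *mark* each step at which Player 1 uses the uniform component at $s$. Kill the run with probability $\beta$ after each step.

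From any state, the probability of a mark before killing is at most $1/2$. Indeed, the run must first reach $s$. From then until the first mark or the killing, it is distributed as a round with $\nu=\pi^2$. By the Markov property, the expected number of marks is at most $\sum_{j\ge1}2^{-j}=1$.

Started from an invariant distribution $\mu$, the run has $\mu(s)y_s/\beta$ marks in expectation. Hence $\mu(s)y_s\le\beta$.

Let $\rho=\rho^*(\hat M_k)-\varepsilon_k$. The drift of $\pi^{s,y_s}$ is at least $\rho$ away from $s$, and at least $\rho-y_s(1+\mathrm{sp}(h))$ at $s$. Its average under $\mu$ is the average reward. This is at least $\rho-\beta(1+\mathrm{sp}(h))=\rho-\varepsilon_k$. ∎

*Proof of Lemma 4.3.* Let $q$ be the smallest nonzero transition probability of $M$. By Assumption 3, any state leads to any other along at most $S-1$ transitions of positive probability. In particular, the initial uniform play ends almost surely.

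Suppose that in $M$ each round of phase $k$ ends in a deviation with probability at least $b$. A deviation is a uniform joint action at the anchor, and its outcome is the next anchor. So $S$ consecutive rounds play any prescribed pair with probability at least $(bq/A)^S$. Each round has conditional mean length at most $1/\beta$. The expected length of the phase is therefore at most
$$SA\,n_{k+1}\cdot S\Big(\frac A{bq}\Big)^S\cdot\frac1\beta .$$
We may always take $b=\min_sy_s>0$, so the phase ends almost surely.

Now suppose $\hat M_k$ is $\varepsilon_k/(5S)$-close to $M$. A round is a Markov chain on $\mathcal S$ with two exits, one for each way of ending. By Lemma 2.2(i), we may take $b=1/4\le\frac12e^{-2\varepsilon_k/5}$. The nonzero probabilities of $\hat M_k$ are at least $q/2$, so Lemma 4.1 gives $1/\beta\le(4SA\,2^k/q)^K$. Substituting $n_{k+1}=(k+1)4^{k+1}$ finishes the proof. ∎

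## Appendix C: Proofs of Lemmas 5.1 and 5.2

*Proof of Lemma 5.1.* If Player 2 always plays a uniformly random sign, each reward has conditional mean at most $1/2$. So the value is at most $1/2$ everywhere.

For the converse, fix $\delta\in(0,1)$. Set $h(0)=0$ and $d_0=1$. For $i<n$ define
$$y_i=\delta/d_i,\qquad h(i+1)=h(i)+d_i/y_i,\qquad d_{i+1}=1+d_i/y_i .$$
Thus $d_i=1+h(i)-h(i^-)$. Take $y_n=0$, and $x_i=\theta_i$ at both ends. Against a sign, the drift at $i$ is $(1-y_i)/2-y_i(d_i-1)\ge1/2-\delta$. Against **open** at $i<n$, it is at least $d_i-(d_i-1)=1$. By Lemma 2.1 the value is at least $1/2-\delta$ everywhere.

Finally, fix any $\pi^1$ and start at $0$. If $y_i=0$ for some $i<n$, then by always opening Player 2 keeps the reward at $0$. Otherwise Player 2 can reach any state almost surely by opening, and then play optimally from there. In both cases $0$ is a worst initial state. ∎

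*Proof of Lemma 5.2.* The claims are trivial if $\Delta>1/6$, so assume $\Delta\le1/6$. By the preceding paragraph, $y_i>0$ for all $i<n$.

Let $W_i$ be the mean return time to $i$ when the first step moves to $i^-$ and Player 2 opens at all states below $i$. Then $W_0=1$. After a fall from $i+1$ to $i$, Player 1 fails on average $(1-y_i)/y_i$ times before climbing back. Each failure takes mean time $W_i$. Hence
$$W_{i+1}=2+\frac{1-y_i}{y_i}\,W_i<\infty. \tag{1}$$

Put $u_i=y_iW_i$. Put $e_i=|x_i-\theta_i|$ at the two ends and $e_i=0$ elsewhere. Start at $i$, and let Player 2 open below $i$ and play the less favorable sign for Player 1 at $i$. Consider one cycle from $i$ back to $i$. Its mean length is $1-y_i+u_i\le1+u_i$. If Player 1 plays **go**, every reward in the cycle is $0$. If he guesses, the mean reward is $(1-e_i)/2$. The renewal-reward theorem gives
$$\Delta\ge\frac{u_i+(1-y_i)e_i}{2(1+u_i)}. \tag{2}$$

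In particular $\Delta>0$, since $u_0>0$. From (2),
$$y_i\le u_i\le\frac{2\Delta}{1-2\Delta}\le3\Delta\le\frac12 .$$
Using this in (2) again gives $e_i\le6\Delta$.

By (1), $W_{i+1}\ge W_i/(2y_i)\ge W_i^2/(6\Delta)$. So $F_i=W_i/(6\Delta)$ satisfies $F_{i+1}\ge F_i^2$ and $F_0=1/(6\Delta)$. Since $2^n=K$, we conclude that
$$y_n\le\frac{3\Delta}{W_n}=\frac1{2F_n}\le(6\Delta)^K. \qquad∎$$

## Appendix D: Proofs of Lemmas 6.1, 6.2 and 6.3

*Proof of Lemma 6.1.* Let Player 2 always punish. The play then alternates between high sojourns starting at $0$ and low sojourns starting at $4m$. If their mean lengths are $\tau_{\rm high}$ and $\tau_{\rm low}$, the average reward is $\tau_{\rm high}/(\tau_{\rm high}+\tau_{\rm low})$.

Let $x_s=\pi^1(\theta_s|s)$ for $s\in I$, and $x_s=0$ otherwise. The number of visits to a low state $i$ in one sojourn is geometric. Its success probability is that of an uninterrupted climb from $i$ to $0$. Hence
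$$\tau_{\rm low}=\sum_{i=4m}^{8m-1}\ \prod_{s=i}^{8m-1}\frac1{q(1+\eta x_s)}. \tag{3}$$
Without yields, the same argument gives $\tau_{\rm high}=\tau_0$, where $\tau_0=\sum_{j=1}^{4m}q^{-j}\in[q^{-4m},2q^{-4m}]$. Yields do not affect advances at high states and can only end a high sojourn earlier. So $\tau_{\rm high}\le\tau_0$ for every policy.

Let $\tau^*$ be the value of (3) when $x_s=1$ throughout $I$. Since $(1+\eta)^{2m}\le e^{256\varepsilon}\le2$, we have
$$\tau_0/2\le\tau^*\le\tau_{\rm low}\le\tau_0 .$$
The policy that never yields and plays $\theta_s$ on $I$ makes Player 2's action irrelevant. Therefore $\rho^*\ge\tau_0/(\tau_0+\tau^*)\ge1/2$.

Every term of (3) is nonincreasing in $x$. Comparing only the first terms, and writing $w=w(\pi^1)$,
$$\tau_{\rm low}-\tau^*\ge\frac{q^{-4m}}{(1+\eta)^{2m}}\left(\prod_{s\in I}\frac{1+\eta}{1+\eta x_s}-1\right)\ge\frac{\tau_0}4\cdot\frac{\eta w}2 .$$
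It follows that
$$\Delta(\pi^1)\ge\frac{\tau_0}{\tau_0+\tau^*}-\frac{\tau_0}{\tau_0+\tau_{\rm low}}\ge\frac{\tau_{\rm low}-\tau^*}{4\tau_0}\ge\frac{\eta w}{32}.$$

Now suppose $\pi^1(\text{yield}|s)\ge q^m$ for some $s<2m$. Split a high sojourn at its visits to $0$. Each piece has mean length at most $1/(1-q)\le2$. It ends the sojourn with probability at least $q^sq^m(1-q)\ge q^{3m}$. Thus $\tau_{\rm high}\le2q^{-3m}$, while $\tau_{\rm low}\ge q^{-4m}/2$. The average reward is at most $4q^m<1/4$, so $\Delta(\pi^1)>1/4$. ∎

*Proof of Lemma 6.2.* Call a step a *jump* if Player 1 yields at a state $s<2m$ and the play does not advance. By Lemma 6.1, the expected number of jumps is at most $\mathbb EL_{1/4}+Tq^m$. Every other non-advancing step lands at $0$ or $4m$.

Each step advances with conditional probability at most $2q$. If $s_t\in I$, one of two things holds.

- All steps since the last jump were advances. Each jump accounts in expectation for at most $\sum_{j\ge0}(2q)^j\le2$ such times $t$.
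- The preceding $2m$ steps were all advances. For each $t$, this has probability at most $(2q)^{2m}\le q^m$.

Adding the two contributions proves the lemma. ∎

*Proof of Lemma 6.3.* We apply the change of measure of [3] at each informative state. Put $v=B/(64q\eta^2)$. Since $S=8m$ and $A\le8B$,
$$\frac{mv}4=\frac{m^3B}{2^{22}q\varepsilon^2}\ge8N_\varepsilon .$$

Fix $s\in I$ and all coordinates of $\theta$ except $\theta_s$. Let $V_s$ count the visits to $s$ up to time $T$. Let $\mathbb P_0$ be the law of the run when no action has an increased advance probability at $s$. Let $\mathbb P_a$ be the law when action $a$ has it during the first $\lfloor v\rfloor$ visits to $s$ only. On the event $V_s\le v$, the law $\mathbb P_a$ agrees with the true law for $\theta_s=a$.

Let $V_{s,a}$ count the plays of $a$ during those first visits. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\mathbb E_0V_{s,a}\cdot\frac{(q\eta)^2}{q(1+\eta)\big(1-q(1+\eta)\big)}\le2q\eta^2\,\mathbb E_0V_{s,a}.$$
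Use Pinsker's inequality, then Jensen's inequality with $\sum_aV_{s,a}\le v$. Averaging over $\theta_s$,
$$\mathbb E\big[\pi^1_t(\theta_s|s)\,\mathbb 1\{V_s\le v\}\big]\le\frac1B\sum_{a=1}^B\Big(\mathbb E_0\pi^1_t(a|s)+\sqrt{q\eta^2\,\mathbb E_0V_{s,a}}\Big)\le\frac1B+\frac18\le\frac58 .$$
The same bound holds after averaging over the other coordinates. At most $V/v$ states of $I$ have $V_s>v$, and $\mathbb EV/v\le m/4$. Since $|I|=2m$,
$$\mathbb E\,w(\pi^1_t)\ge2m-\frac58\cdot2m-\frac m4=\frac m2. \qquad∎$$
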